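# ON THE EXACT EXPONENT IN THE WORST-CASE NUMBER OF STEPS OF MORRISON-TYPE METHODS FOR LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

Grzegórski and Popławska [5] extended the least squares method of Morrison [12] to problems in a Banach space with an operator equality and $n$ inequalities. The method raises a lower estimate of the optimal value step by step. They proved its convergence under a continuity assumption, and proposed increasing the weights of the inequalities along the way. We determine, up to a factor polynomial in $n$, how far a better choice of the lower estimates and of these weights can shorten the process in the worst case, for linear problems with a quadratic penalty.

We prove that with the tangent step of Kowalik, Osborne and Ryan [10] and fixed weights, the method finds an exact solution in $O(n^9 2^{n/2})$ steps. This holds in all Banach spaces, provided the minima involved are attained (Theorem 4). Conversely, consider any rule which uses only the computed values, keeps the weights at least 1, and guarantees lower estimates on convex problems. On one explicit linear problem every such rule needs $2^{\lfloor n/2\rfloor}$ steps (Theorem 2).

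In Euclidean spaces the tangent step is also the basis of the LP-Newton method of Fujishige, Hayashi, Yamashita and Zimmermann [3]. The bounds known to us for that method with arbitrary real data count faces or subsets of generators; see Kitahara, Mizuno and Shi [9], and Li, Matsuno and Shi [11]. For $n$ generators these counts can be as large as $2^n$. Our main task is to halve this exponent. The example showing that it cannot be lowered further adapts the reflections of Ben-Tal and Nemirovski [1] (see also [8]).

The same argument shows that describing the polygon with vertices $(2^{-k},4^{-k})$, $k=1,\dots,N$, as a projection of a polytope takes $(2+o(1))\log_2N$ inequalities (Theorem 5). The best earlier lower bound known to us for it is the general one of Goucha, Gouveia and Silva [4], about $1.44\log_2N$.

**1.** Let $B_1,B_2$ be real Banach spaces, and let $f\colon B_1\to R$, $g=(g_1,\dots,g_n)\colon B_1\to R^n$ and $A\colon B_1\to B_2$ be continuous, where $n\ge1$.

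PROBLEM 1. Find a point $\bar x$ minimizing $f$ subject to $g(x)\ge0$ and $A(x)=0$.

We call the problem *convex* if $f$ is convex and $g,A$ are affine, and *linear* if $f$ is affine as well. The auxiliary problem is that of [5] with $h[y]=\|y\|^2$.

PROBLEM 2. Given an estimate $M$ and weights $\lambda_i>0$, minimize

$$F(x,L,M)=(f(x)-M)^2+\|A(x)\|^2+\sum_{i=1}^n\lambda_i\big(g_i(x)-l_i^2\big)^2$$

over $x\in B_1$ and $L=(l_1,\dots,l_n)\in R^n$.

As in [5], we assume that these minima are attained, and we start from $M_1\le f(\bar x)$. Step $k$ consists in finding a solution $(x_k,L_k)$ of Problem 2 for $M=M_k$. Let $z_k$ be the vector of the squares of the coordinates of $L_k$, and let

$$\varphi_k=\sqrt{F(x_k,L_k,M_k)}.$$

If $M_k\le f(\bar x)$ and $\varphi_k=0$, then $x_k$ solves Problem 1 and the process ends. If $\varphi_k>0$, we call the step *non-final* and put

$$s_k=\frac{f(x_k)-M_k}{\varphi_k},\qquad T_k=M_k+\frac{\varphi_k}{s_k}.$$

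The first assertion below is the classical property of the tangent step, cf. [10].

LEMMA 1. *If Problem 1 is convex, $M_k\le f(\bar x)$ and $\varphi_k>0$, then $0<s_k\le1$ and $T_k\le f(\bar x)$. If it is linear, there are also $y_k\in B_2^*$ and $w_k\in R^n_+$ such that $\langle w_k,z_k\rangle=0$ and, with the weights of step $k$,*

$$|s_k\tau+y_k(v)-\langle w_k,u\rangle|\le\Big(\tau^2+\|v\|^2+\sum_i\lambda_iu_i^2\Big)^{1/2}\quad\text{on } R\times B_2\times R^n,\tag{1}$$

$$s_kf(x)+y_k(A(x))-\langle w_k,g(x)\rangle=s_kT_k\quad\text{for all }x\in B_1.\tag{2}$$

Proof. Regard $F$ as a function of $x$ and $z=(l_i^2)\ge0$, and put $e=f(x_k)-M_k$. Consider the segment from $(x_k,z_k)$ to $(\bar x,g(\bar x))$, with parameter $\alpha\in[0,1]$. On it the penalty terms sum to $(1-\alpha)^2(\varphi_k^2-e^2)$. If $e<0$, then $F$ is smaller at a point of the segment where $f=M_k$. If $e=0$, it is smaller for small $\alpha>0$. Hence $e>0$, and $0<s_k\le1$. The right derivative of $F$ at $\alpha=0$ is non-negative, so convexity gives $e(f(\bar x)-f(x_k))\ge\varphi_k^2-e^2$. This means that $T_k\le f(\bar x)$.

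In the linear case take the right-hand side of (1) as a norm. The vectors $(f(x)-M_k,A(x),g(x)-z)$ with $z\ge0$ form a convex set at distance $\varphi_k$ from zero. By the Hahn–Banach theorem some functional $s\tau+y_k(v)-\langle w_k,u\rangle$ of norm 1 is at least $\varphi_k$ on this set. At the vector given by $(x_k,z_k)$ it equals the norm, and differentiation in $\tau$ there shows that $s=s_k$. As a function of $(x,z)$ it is affine and has its minimum at $(x_k,z_k)$. Thus it does not depend on $x$, and $w_k\ge0$, $\langle w_k,z_k\rangle=0$. This gives (2), q.e.d.

The step of [5] is $M_{k+1}=M_k+\varphi_k$. With it the process need not end: for $f(x)=A(x)=x$ on $R$, $g=1$ and $M_1<0$ we get $M_{k+1}=(1-2^{-1/2})M_k$. Lemma 1 permits a longer step.

ALGORITHM. Fix the weights and $M_1\le f(\bar x)$. For $k=1,2,\dots$:

1. Solve Problem 2 with $M=M_k$.
2. Stop if $\varphi_k=0$. Otherwise put $M_{k+1}=T_k$.

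More generally, a *rule* chooses $M_{r+1}$ and the next weights as a function of the earlier estimates and weights and of the values $f(x_k)$, $A(x_k)$, $g(x_k)$, $L_k$ for $k\le r$. We call it *safe* if $M_1\le f(\bar x)$ implies $M_r\le f(\bar x)$ for all $r$, on every convex problem and for every choice of the minimizers. The rule of [5] and the Algorithm are both safe, by Lemma 1.

THEOREM 1. *If a safe rule is applied to a linear problem and steps $1,\dots,r$ are non-final, then $M_{r+1}\le\max(T_1,\dots,T_r)$.*

Proof. On $B_2\times R^n$ consider the convex problem of minimizing

$$\tilde f(v,u)=\max_{k\le r}\Big(T_k+\frac{\langle w_k,u\rangle-y_k(v)}{s_k}\Big)$$

subject to $u\ge0$ and $v=0$. Its optimal value is $\max_kT_k>M_1$. By (2), $\tilde f(A(x),g(x))=f(x)$. For all $v,u$ and all $z\ge0$ we have

$$s_k(\tilde f(v,u)-M_k)+y_k(v)-\langle w_k,u-z\rangle\ge\varphi_k .$$

By (1), the point $(A(x_k),g(x_k))$ and the vector $L_k$ therefore solve the $k$-th auxiliary problem of the new problem. The rule receives the same data in both problems, and its answer must be a lower estimate for the new one, q.e.d.

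**2.** We now construct a problem on which all safe rules are slow.

THEOREM 2. *Let $n\ge2$, $d=\lfloor n/2\rfloor$ and $m=2^d$. There is a linear problem in $R^{d+1}$, with $n$ inequalities and one scalar equality, on which every safe rule using weights $\lambda_i\ge1$ and starting from $M_1=-8^m$ makes at least $m$ non-final steps.*

Proof. Let $x=(v,\xi_1,\dots,\xi_d)$. Define affine functions of $x$ by $u_d=1$, $v_d=v$ and

$$u_{p-1}=u_p+v_p-\xi_p,\qquad v_{p-1}=8^{2^{p-1}}\xi_p\qquad(p=d,\dots,1).$$

We minimize $f=-u_0-v_0$ subject to

$$u_p-\xi_p\ge0,\quad v_p-\xi_p\ge0\quad(p=1,\dots,d),\qquad A(x)=8^{-m}v=0 .$$

For odd $n$ we add the inequality $1\ge0$. Problem 2 is a projection onto a polyhedron, so it has a solution. Put

$$\mu_p(u,v)=\min_{0\le j<2^p}\big(8^ju+8^{2^p-1-j}v\big).$$

Then $f=-\mu_0(u_0,v_0)$, and

$$\mu_{p-1}\big(u+v-\xi,\,8^{2^{p-1}}\xi\big)=\min_{0\le j<2^{p-1}}\big(8^j(u+v)+(8^{2^p-1-j}-8^j)\xi\big).$$

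This function of $\xi$ is increasing, with slopes less than $8^{2^p-1}$. It equals $\mu_p(u,v)$ at $\xi=\min(u,v)$, as one sees by pairing the terms $j$ and $2^p-1-j$ of $\mu_p$. Two facts follow.

(i) For each $v$, the choice $\xi_p=\min(u_p,v_p)$ gives $g(x)\ge0$ and $f(x)=-\mu_d(1,v)$.

(ii) If $\varepsilon\ge0$ and $g_i(x)\ge-\varepsilon$ for all $i$, then $-f(x)\le\mu_d(1,v)+(8^m-1)\varepsilon$.

In particular, $f(\bar x)=-\mu_d(1,0)=-1$.

Suppose that $M_k=-t$, where $t\ge8^j/2$ and $1\le j\le m$. Then $M_k<f(\bar x)$, so step $k$ is non-final. At $x_k$ we have $f\le-t+\varphi_k$ and $|v|\le8^m\varphi_k$. Since $\lambda_i\ge1$, also $g_i\ge-\varphi_k$. Using (ii) and the term of index $j-1$ in $\mu_d$, we get

$$t\le8^{j-1}+8^{2m-j}\varphi_k+8^m\varphi_k\le t/4+2\cdot8^{2m-j}\varphi_k .$$

As $T_k\le-1$, it follows that $s_k\ge\varphi_k/t\ge3\cdot8^{j-1-2m}$.

Now take the point $x$ from (i) with $v=8^{2j-2-m}$. Every term of $\mu_d(1,v)$ is at least $8^{j-1}$. Since $\|y_k\|\le1$ by (1), identity (2) yields

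$$T_k\le f(x)+|A(x)|/s_k\le-8^{j-1}+8^{j-1}/3<-8^{j-1}/2 .$$

By Theorem 1 and induction, $M_k\le-8^{m+1-k}/2$ for $k=1,\dots,m$. All these steps are non-final, q.e.d.

**3.** We turn to the upper bound. By a *chain* of length $N$ in $R^n$ we mean numbers $M_1<\dots<M_{N+1}$, together with numbers $s_k>0$ and vectors $w_k,z_k\in R^n_+$ for $k=1,\dots,N$, such that

$$\langle w_k,z_k\rangle=0,\qquad |G_{jk}|\le\varphi_k\qquad(1\le j,k\le N),\tag{3}$$

where

$$\varphi_k=s_k(M_{k+1}-M_k),\qquad G_{jk}=s_j(M_{j+1}-M_k)+\langle w_j,z_k\rangle .$$

The first $N$ non-final steps of the Algorithm on a linear problem form a chain. To see this, apply (1) and (2) with index $j$ to the vector $(f(x_k)-M_k,A(x_k),g(x_k)-z_k)$.

This section contains three lemmas needed to bound the length of a chain. Throughout it, $n$ exceeds a sufficiently large absolute constant, $2\le N\le2^n$ and $\theta=8^{-n}$. All constants implied by $O$ are absolute.

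Put $Z_k=\{i: z_{ki}>0\}$, so that $w_{ki}=0$ for $i\in Z_k$. By (3),

$$s_j(M_{j+1}-M_k)\le\varphi_k,\qquad w_{ji}z_{ki}\le\varphi_k+s_j(M_k-M_{j+1}).\tag{4}$$

In particular, $w_{ji}z_{ki}\le\varphi_k$ for $k\le j$. Taking $j=k+1$ in the first inequality, we get Radzik's inequality [13]

$$\varphi_{k+1}/\varphi_k+s_{k+1}/s_k\le1 .$$

Hence both sequences decrease, and at each step at least one of them is halved.

A chain can be reversed. With $k'=N+1-k$, put

$$\tilde M_k=-M_{k'+1},\quad\tilde s_k=1/\varphi_{k'},\quad\tilde w_k=z_{k'}/\varphi_{k'},\quad\tilde z_k=w_{k'}/s_{k'}.$$

Then $\tilde\varphi_k=1/s_{k'}$ and $\tilde G_{jk}=G_{k'j'}/(\varphi_{j'}s_{k'})$, so this is again a chain. Reversal exchanges the two kinds of halving. We therefore assume from now on that $s_{k+1}\le s_k/2$ for at least $(N-1)/2$ indices $k$.

A *block* is a maximal interval $J$ of indices on which $\lfloor\log_2\varphi_k\rfloor$ is constant. If $a$ is its first index, we put $t_k=M_k-M_a$ for $k\in J$. By (4), $s_kt_k+\varphi_k\le\varphi_a<2\varphi_k$. Also $t_k\ge M_k-M_{k-1}$ for $k>a$. Thus

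$$t_k\le\frac{\varphi_k}{s_k},\qquad\text{and}\qquad t_k\ge\frac{\varphi_a}{2s_{k-1}}\quad\text{if }k>a.\tag{5}$$

Moreover, for $j,k\in J$,

$$|s_jt_k-\langle w_j,z_k\rangle|=|s_j(M_{j+1}-M_a)-G_{jk}|\le2\varphi_a.\tag{6}$$

The first lemma will limit the number of different speeds at which $s_k$ can fall within a block. Its proof produces an algebraic relation with small coefficients by counting, in the manner of Strassen [14].

LEMMA 2. *Let $e,c_1,\dots,c_n$ be vectors of a Euclidean space, and let $d(Z)$ be the distance from $e$ to the span of $\{c_i:i\in Z\}$. The quotients $d(Z)/d(Z')$ with $d(Z')>0$ meet at most $2n^3$ of the intervals $(\theta^{2^{l+1}},\theta^{2^l}]$, $l=0,1,\dots$*

Proof. Suppose the contrary, and let $m=n^3$. Using every second interval met, we obtain squares $\rho_1,\dots,\rho_m$ of such quotients with $\rho_1\le1/2$ and $0<\rho_{l+1}\le\rho_l^2$. By induction, $\rho_{l+1}\le\frac12\rho_1\cdots\rho_l$. Hence any two of the products $\prod_{l\in S}\rho_l$, $S\subset\{1,\dots,m\}$, differ by a factor of at least 2. The sums of these products over the $2^{2^m}$ families $\mathcal S$ of subsets are therefore all distinct.

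Each $d(Z)^2$ is a quotient of two principal minors of the Gram matrix of $e,c_1,\dots,c_n$, the empty minor being 1. So $\rho_l=P_l/Q_l$, where $P_l$ and $Q_l$ are products of two minors. Regard the $(n+1)^2$ entries of the matrix as indeterminates. The polynomials

$$\sum_{S\in\mathcal S}\ \prod_{l\in S}P_l\prod_{l\notin S}Q_l$$

have distinct values at the Gram matrix, so they are distinct. They have degree at most $2m$ in each variable, and integer coefficients of modulus at most $W=2^m((n+1)!)^{2m}$. Consequently

$$2^{2^m}\le(2W+1)^{(2m+1)^{(n+1)^2}}.$$

Taking logarithms twice gives $n^3=O(n^2\log n)$, which is false for large $n$, q.e.d.

LEMMA 3. *There is a set $I$ of indices with $N=O(n^5|I|)$ such that*

(a) *$s_{k-1}\le\theta s_j$ for all $j<k$ in $I$,*

*and every block $J$ with $|I\cap J|\ge2$ and first index $a$ has the following two properties.*

(b) *For some $\eta\in(0,\theta]$ we have $s_kt_k\ge\eta^2\varphi_k$ for all $k\in I\cap J$, and $s_{k-1}\le\eta s_j$ for all $j<k$ in $I\cap J$.*

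(c) *For each $j\in I$, either $M_a-M_{j+1}\le Nt_k$ for all $k\in I\cap J$, or $M_a-M_{j+1}\ge t_k/2$ for all $k\in I\cap J$.*

Proof. We discard indices in three stages. Each property survives passage to a subset.

*First stage.* Among the indices with $s_{k+1}\le s_k/2$, keep every $(3n+1)$-th, beginning with the first. This gives (a) and loses a factor $O(n)$.

*Second stage.* Let $k_1<\dots<k_u$ be the indices kept in a block $J$. If $1\le u\le5$, keep just one of them. If $u>5$, apply Lemma 2 to $e=(s_j)_{j\in J}$ and $c_i=(w_{ji})_{j\in J}$, and write $d_k=d(Z_k)$. The vectors $c_i$ with $i\in Z_k$ vanish at coordinate $k$. Together with (6) and (5), this gives

$$s_k\le d_k\le\frac{2\varphi_a\sqrt N}{t_k}\le4\sqrt N\,s_{k-1}\le\frac{s_{k-1}}{2\theta}\qquad(k\in J,\ k>a).$$

For $3\le\nu\le u-1$ put $\rho_\nu=d_{k_{\nu+1}}/d_{k_{\nu-1}}$. These bounds and (a) imply

$$\frac{s_{k_{\nu+1}}}{s_{k_{\nu-2}}}\le\rho_\nu\le\frac{\theta\, s_{k_\nu}}{2s_{k_\nu-1}}.\tag{7}$$

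By Lemma 2, at least $(u-3)/(2n^3)$ of the $\rho_\nu$ lie in one interval $(\eta^2,\eta]$ with $\eta\le\theta$. Keep every fourth of the corresponding indices $k_\nu$, beginning with the first.

The right inequality of (7), together with (5), gives the first part of (b). If $j=k_{\nu'}<k=k_{\nu''}$ are both kept, there is a $\nu$ with $\nu'+2\le\nu\le\nu''-2$ and $\rho_\nu\le\eta$. Then $s_{k-1}\le s_{k_{\nu+1}}\le\eta s_{k_{\nu-2}}\le\eta s_j$, which is the second part. This stage loses a factor $O(n^3)$.

*Third stage.* Group the blocks meeting the current set $I$ by the value of $\lfloor\log_2|I\cap J|\rfloor$, and keep the group containing the most indices of $I$. This loses a factor of at most $n+1$. If its blocks contain one index of $I$ each, we are done.

Otherwise let these blocks be $J_1,\dots,J_P$, with first indices $a_1<\dots<a_P$. Put $a_{P+1}=N+1$ and $\gamma_p=M_{a_{p+1}}-M_{a_p}$. Delete the largest element of each $I\cap J_p$.

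We say that $r$ is *assigned* to $p$ if $p$ is the first index after $r$ with $\gamma_p\ge\gamma_r$. Each $r$ is assigned at most once, so at most $P/2$ values of $p$ have two or more indices assigned to them. Discard the corresponding blocks. If exactly one $r$ is assigned to $p$, split $I\cap J_p$ according as $t_k\le\gamma_r$ or $t_k>\gamma_r$, and keep the larger part. The sets $I\cap J_p$ had comparable sizes, so these operations lose only a constant factor.

It remains to check (c) for a surviving block $J_p$. If $j\ge a_p$, the first alternative holds. Let $j\in I\cap J_q$ with $q<p$. Then $j+1\in J_q$, and (5) gives $t_{j+1}\le M_{j+2}-M_{j+1}$, whence $t_{j+1}\le\gamma_q/2$. Let $r$ be the last index at which $\max(\gamma_q,\dots,\gamma_{p-1})$ is attained. Then

$$\gamma_r/2\le M_{a_p}-M_{j+1}\le N\gamma_r .$$

If $\gamma_r>\gamma_p$, then $t_k\le\gamma_r$ throughout $J_p$. If $\gamma_r\le\gamma_p$, then $r$ is assigned to $p$. In both cases the numbers $t_k$, $k\in I\cap J_p$, are either all greater than $\gamma_r$ or all at most $\gamma_r$. This gives (c), q.e.d.

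Let $Y$ be a finite set of integers. For $k<j$ in $Y$, let $\delta(j,k)$ be the difference of their positions in $Y$. Consider an array of numbers $K_{jk}\in[0,1]$, defined for $k<j$ in $Y$. We call it *$\eta$-decaying* if the following holds in every row, or else in every column: reading away from the diagonal, each non-zero entry is at most $\sqrt\eta$ times the preceding non-zero entry.

LEMMA 4. *Let $0<\eta\le\theta$, and let $H$ be a $Y\times Y$ matrix of rank at most $n+2$ with $|H_{jk}|\le1/\eta$ and $|H_{kk}|\ge\eta^2$. Suppose that*

$$|H_{jk}|\le2\eta^{\lfloor\delta(j,k)/2\rfloor}+\sum_{\nu=1}^{2n}K^\nu_{jk}\qquad(k<j),$$

*where the arrays $K^\nu$ are $\eta$-decaying. Then $|Y|=O(n^3)$.*

Proof. Join $k<j$ by an edge if $\delta(j,k)<10n$ or some $K^\nu_{jk}$ exceeds $\eta^{5n}$. Each array has at most $10n|Y|$ such entries, so there are at most $30n^2|Y|$ edges. By Turán's theorem there is an independent set with at least $|Y|/(60n^2+1)$ elements. For $k<j$ in this set, $|H_{jk}|\le(2n+2)\eta^{5n}\le\eta^{4n}$.

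Suppose that the set contains $n+3$ elements, and expand the corresponding principal minor. The diagonal term has modulus at least $\eta^{2n+6}$. Every other term contains an entry below the diagonal, so its modulus is at most $\eta^{4n-(n+2)}$. Since $(n+3)!\,\eta^{n-8}<1$, the minor is not zero. This contradicts the bound on the rank, q.e.d.

**4.** We can now bound the length of a chain. The entries $\langle w_j,z_k\rangle$ with $j<k$ are large, and producing them takes about $\log_2N$ coordinates at a typical index. We show that the remaining coordinates must almost determine the index once more, which takes about $\log_2N$ further coordinates. The first of these two counts is Hansel's argument [6].

THEOREM 3. *There is an absolute constant $C$ such that every chain in $R^n$, $n\ge1$, has length $N\le Cn^92^{n/2}$.*

Proof. It suffices to treat large $n$ and $2\le N\le2^n$. Indeed, for large $n$ the bound is less than $2^n$, and a longer chain could be truncated to length $2^n$. For small $n$ we append zero coordinates and enlarge $C$. After reversing the chain if necessary, take $I$ from Lemma 3.

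For $j<k$ in $I$ put $U=s_j(M_k-M_{j+1})$. By (a) we have $k\ge j+2$, so $U\ge s_j\varphi_{k-1}/s_{k-1}$ and

$$\varphi_k/U\le s_{k-1}/s_j\le\theta .$$

By (3), $\langle w_j,z_k\rangle\ge U/2$. Fix a coordinate $i=i(j,k)$ with $w_{ji}z_{ki}\ge U/(2n)$. Dividing the second inequality of (4) by this one, we find that for this $i$, every $j'>j$ and every $k'$,

$$\frac{w_{j'i}}{w_{ji}}\le2n\Big(\frac{s_{k-1}}{s_j}+\frac{s_{j'}}{s_j}\Big),\tag{8}$$

$$\frac{z_{k'i}}{z_{ki}}\le2n\Big(\frac{\varphi_{k'}}{\varphi_k}\cdot\frac{s_{k-1}}{s_j}+\frac{M_{k'}-M_{j+1}}{M_k-M_{j+1}}\Big).\tag{9}$$

For $k\in I$ put

$$D_k^-=\{i(j,k):j\in I,\ j<k\},\qquad D_k^+=\{i(k,j):j\in I,\ j>k\},\qquad D_k=D_k^-\cup D_k^+ .$$

Then $D_k^-\subset Z_k$, while $D_k^+$ is disjoint from $Z_k$.

For each $k\in I$ consider the family of the sets $\sigma\subset\{1,\dots,n\}$ which agree with $Z_k$ on $D_k$. These families are pairwise disjoint, because $i(j,k)$ lies both in $D_j\cap D_k$ and in $Z_k\setminus Z_j$. Hence

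$$\sum_{k\in I}2^{-|D_k|}\le1.\tag{10}$$

Now fix $\sigma$, and let $X$ be the set of those $k\in I$ for which $\sigma$ agrees with $Z_k$ *outside* $D_k$. We shall prove that $|X|=O(n^7)$. If $j,k\in X$ and $w_{ji}z_{ki}>0$, then $i\in Z_k\setminus Z_j$, so $i$ cannot lie outside both $D_j$ and $D_k$. Thus

$$j,k\in X,\quad w_{ji}z_{ki}>0\quad\Longrightarrow\quad i\in D_j^+\ \text{ or }\ i\in D_k^-.\tag{11}$$

*The set $X$ meets $O(n^4)$ blocks.* Form $Y$ by taking one element of $X$ from every $(3n+1)$-th block that it meets. Then $\varphi_j\le\theta\varphi_k$ for $k<j$ in $Y$. We apply Lemma 4 with $\eta=\theta$ and $H_{jk}=G_{jk}/\varphi_k$. This matrix has rank at most $n+2$, entries of modulus at most 1, and ones on the diagonal.

For $k\le l\le j$, inequality (4) gives

$$0<s_j(M_{j+1}-M_k)=s_j(M_{j+1}-M_l)+s_j(M_l-M_k)\le\varphi_l+\frac{s_j}{s_l}\varphi_k .$$

Take for $l$ a middle element of $Y$ between $k$ and $j$. Then the right-hand side is at most $2\theta^{\lfloor\delta(j,k)/2\rfloor}\varphi_k$.

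For each $i$ form two arrays from the numbers $w_{ji}z_{ki}/\varphi_k\in[0,1]$, $k<j$. The first retains the entries with $i\in D_j^+$, the second those with $i\in D_k^-$, and all other entries are replaced by zero. By (11), the sum of these $2n$ arrays dominates $\langle w_j,z_k\rangle/\varphi_k$.

By (8) and (a), consecutive non-zero entries in a column of the first array have ratio at most $4n\theta$. If $i\in D_k^-$ and $k'<k$ are in $Y$, the last fraction in (9) is at most 1, so

$$\frac{z_{k'i}/\varphi_{k'}}{z_{ki}/\varphi_k}\le2n\Big(\theta+\frac{\varphi_k}{\varphi_{k'}}\Big)\le4n\theta .$$

This is the same bound for the rows of the second array. Since $4n\theta\le\sqrt\theta$, all the arrays are $\theta$-decaying. Lemma 4 gives $|Y|=O(n^3)$, as required.

*Each block contains $O(n^3)$ elements of $X$.* Let $J$ be a block with first index $a$, let $Y=X\cap J$ have at least two elements, and take $\eta$ from (b). Call $j\in I$ *near* if the first alternative of (c) holds, and *far* otherwise. Put $\Delta_j=M_a-M_{j+1}$.

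Let $k,k'\in Y$ and $i=i(j,k)$, where $j\in I$ and $j<k$. The last fraction in (9) equals $(t_{k'}+\Delta_j)/(t_k+\Delta_j)$, and its denominator is positive. If $j$ is far, the fraction is at most 3 by (c), and so

$$z_{k'i}\le8n\,z_{ki}\qquad(j\text{ far}).\tag{12}$$

Suppose that $j$ is near and $k'<k$. The fraction is at most $t_{k'}/t_k$ if $\Delta_j<0$, and at most $(N+1)t_{k'}/t_k$ otherwise. By (5) and (b), $t_{k'}/t_k\le2s_{k-1}/s_{k'}\le2\eta$. We also have $s_{k-1}\le\eta s_j$: apply (b) to $j,k$ if $j\in J$, and to $k',k$ if $j<a$. Hence

$$z_{k'i}\le4n(N+2)\eta\,z_{ki}\le\sqrt\eta\,z_{ki}\qquad(j\text{ near},\ k'<k).\tag{13}$$

Next let $j<j'$ be in $Y$ and $i=i(j,k)\in D_j^+$. Again $s_{k-1}\le\eta s_j$: apply (b) to $j,k$ if $k\in J$, and to $j,j'$ if $k$ lies beyond $J$. So (8) gives

$$w_{j'i}\le4n\eta\,w_{ji}\le\sqrt\eta\,w_{ji}.\tag{14}$$

The far indices give no decay, but their contribution is bounded and can be removed. For $j\in Y$ put $w'_{ji}=0$ if $i=i(j_0,k_0)$ for some far $j_0$ and some $k_0\in Y$ with $j_0<k_0\le j$. Otherwise put $w'_{ji}=w_{ji}$. In the first case (12) and (4) show that, for every $k\in Y$,

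$$w_{ji}z_{ki}\le8n\,w_{ji}z_{k_0i}\le8n\varphi_{k_0}\le16n\varphi_k .$$

Together with (6), this shows that the matrix

$$H_{jk}=\frac{s_jt_k-\langle w'_j,z_k\rangle}{\varphi_k}\qquad(j,k\in Y)$$

has entries of modulus at most $4+16n^2\le1/\eta$. Its rank is at most $n+1$, and $H_{kk}=s_kt_k/\varphi_k\ge\eta^2$ by (b). For $k<j$, (5) and (b) give

$$0\le s_jt_k/\varphi_k\le s_j/s_k\le\eta^{\delta(j,k)}.$$

Form $2n$ arrays as before, with $w'$ in place of $w$. By (11) their sum dominates $\langle w'_j,z_k\rangle/\varphi_k$. The arrays of the first kind are $\eta$-decaying by (14). At a non-zero entry $(j,k)$ of an array of the second kind we have $i=i(j_0,k)$ for some $j_0$, and $j_0$ is near because $w'_{ji}\ne0$. So these arrays are $\eta$-decaying by (13), since $\varphi_{k'}\ge\varphi_k$ for $k'<k$. Lemma 4 gives $|Y|=O(n^3)$.

We have shown that $|X|=O(n^7)$ for every $\sigma$. A given $k\in I$ belongs to $X$ for exactly $2^{|D_k|}$ sets $\sigma$. Therefore

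$$\sum_{k\in I}2^{|D_k|}=O(n^72^n).$$

By (10) and the Cauchy–Schwarz inequality, $|I|^2=O(n^72^n)$. Finally, $N=O(n^5|I|)=O(n^{17/2}2^{n/2})$, q.e.d.

THEOREM 4. *Let Problem 1 be linear, in arbitrary Banach spaces, and let the minima in Problems 1 and 2 be attained. For any fixed weights and any $M_1\le f(\bar x)$, the Algorithm ends with a solution of Problem 1 after at most $Cn^92^{n/2}$ non-final steps. The largest number of its steps over all such problems, weights and starting values is $2^{n/2+O(\log n)}$.*

Proof. By Lemma 1 all the estimates are at most $f(\bar x)$, and the non-final steps form a chain. Theorem 3 gives the first assertion. The second follows from it and Theorem 2, q.e.d.

The same upper bound holds for the LP-Newton method [9] on a solvable program $\min\{\langle c,z\rangle: Bz=b,\ z\in R^n_+\}$. That method minimizes the norm of $(\langle c,z\rangle-M_k,\,Bz-b)$ over $z\ge0$ and then takes the tangent step. The separation argument of Lemma 1 again produces a chain in $R^n$.

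**5.** Theorem 3 also gives a lower bound on the size of linear descriptions. The *non-negative rank* $\operatorname{rank}_+E$ of a matrix $E$ is the least $n$ for which $E_{jk}=\langle w_j,z_k\rangle$ with $w_j,z_k\in R^n_+$. The *extension complexity* $\operatorname{xc}\Pi$ of a polygon $\Pi$ is the least number of facets of a polytope which projects onto it. By the theorem of Yannakakis [15], $\operatorname{xc}\Pi$ is the non-negative rank of the matrix of slacks of the edge inequalities at the vertices.

THEOREM 5. *For $N\ge3$ let $E_N=\big((2^{-j}-2^{-k})^2\big)_{j,k=1}^N$, and let $\Pi_N$ be the polygon with vertices $(2^{-k},4^{-k})$, $k=1,\dots,N$. Then*

$$2\log_2N-O(\log\log N)\le\operatorname{rank}_+E_N\le\operatorname{xc}\Pi_N\le2\lceil\log_2N\rceil+1 .$$

Proof. Take a non-negative factorization of $E_N$ in $R^n$, and put $M_k=-2^{-k}$, $s_k=2^{1-k}$. Then $\langle w_k,z_k\rangle=0$ and $G_{jk}=4^{-k}=\varphi_k$, so we have a chain. Theorem 3 gives the first inequality.

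Row $j$ of $E_N$ consists of the slacks of the tangent to the parabola at the $j$-th vertex. It is a non-negative combination of the slack rows of the two adjacent edges. This gives the second inequality.

The third follows by the known folding argument (cf. [1], [2], [7]). Put $c(t)=\cosh(t\ln2)$. Apart from one row, the slack matrix has the entries

$$(2^{-k}-2^{-j})(2^{-k}-2^{-j-1})=2^{1/2-j-k}\big(c(k-j-\tfrac12)-c(\tfrac12)\big).$$

Consider the matrix $c(k-h)-c(\frac12)$, with $k\in\{1,\dots,2^d\}$ and $h\in\{\frac12,\frac32,\dots,2^d+\frac12\}$. Measure $k$ and $h$ from the midpoint $2^{d-1}+\frac12$, and use the identity

$$\cosh(\alpha-\beta)=\cosh(|\alpha|-|\beta|)+2\sinh\alpha_+\sinh\beta_-+2\sinh\alpha_-\sinh\beta_+,$$

where $\alpha_\pm=\max(\pm\alpha,0)$. It expresses the matrix as the sum of two non-negative matrices of rank one and of the matrix for $d-1$, with rows and columns repeated. For $d=0$ the matrix vanishes. Its non-negative rank is thus at most $2d$, and we take $d=\lceil\log_2N\rceil$, q.e.d.

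Theorems 2 and 4 show that increasing the weights $\lambda_i$, as proposed in [5], can improve the worst case of the Algorithm on linear problems by at most a polynomial factor, as long as the rule remains safe. Theorem 2 does not cover methods which overshoot $f(\bar x)$, rescale the objective or the term $\|A(x)\|^2$, or inspect the coefficients of the problem. The coefficients in the example have exponentially many digits, so it is compatible with bounds polynomial in the length of the data, such as that of [11]. We have not determined the true polynomial factor in Theorem 4.

**References**

[1] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26 (2001), p. 193-205.

[2] S. Fiorini, T. Rothvoß and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom. 48 (2012), p. 658-668.

[3] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, *Zonotopes and the LP-Newton method*, Optim. Eng. 10 (2009), p. 193-205.

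[4] A. P. Goucha, J. Gouveia and P. M. Silva, *On ranks of regular polygons*, arXiv:1610.09868 (2016).

[5] S. Grzegórski and H. Popławska, *On a method of optimization*, Zastos. Mat. 14 (1974), no. 3.

[6] G. Hansel, *Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables*, C. R. Acad. Sci. Paris 258 (1964), p. 6037-6040.

[7] P. Hrubeš, *On the nonnegative rank of distance matrices*, Inform. Process. Lett. 112 (2012), p. 457-461.

[8] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, in: Facets of Combinatorial Optimization, Springer 2013, p. 77-100.

[9] T. Kitahara, S. Mizuno and J. Shi, *The LP-Newton method for standard form linear programming problems*, Oper. Res. Lett. 41 (2013), p. 426-429.

[10] J. Kowalik, M. R. Osborne and D. M. Ryan, *A new method for constrained optimization problems*, Oper. Res. 17 (1969), p. 973-983.

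[11] Y. Li, Y. Matsuno and J. Shi, *Row-polar LP-Newton for linear programming with corral repair*, arXiv:2609.13755 (2026).

[12] D. D. Morrison, *Optimization by least squares*, SIAM J. Numer. Anal. 5 (1968), p. 83-88.

[13] T. Radzik, *Fractional combinatorial optimization*, in: Handbook of Combinatorial Optimization, vol. 1, Kluwer 1998, p. 429-478.

[14] V. Strassen, *Polynomials with rational coefficients which are hard to compute*, SIAM J. Comput. 3 (1974), p. 128-149.

[15] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. 43 (1991), p. 441-466.

**STRESZCZENIE**

Dla zadań liniowych z $n$ nierównościami w przestrzeniach Banacha metoda Morrisona z krokiem stycznym, karą kwadratową i stałymi wagami kończy się po $O(n^92^{n/2})$ krokach, o ile wszystkie minima są osiągane. Każda reguła bezpieczna w sensie § 1, o wagach $\lambda_i\ge1$, wymaga w najgorszym przypadku co najmniej $2^{\lfloor n/2\rfloor}$ kroków.
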